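\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mres}{\mathbin{\llcorner}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dive}{div}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{examp}[thm]{Example}

\title{Straight walks and confluence in urban metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In urban planning, commuters follow shortest paths in a metric that is Euclidean except for a discount on a one-dimensional street network. Lohmann, Schmitzer and Wirth constructed shortest paths and optimal mass fluxes for all networks of finite maintenance cost. We study how much Euclidean structure these paths and fluxes retain, assuming that travel outside the network has finite cost. The network need not be closed or optimal.

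In the plane, a network of arbitrarily small length can shorten every trip and force all shortest paths, apart from their endpoints, onto one countable family of curves. All optimal fluxes are then rectifiable. An integral test decides which monotone savings on short trips are achievable with finite length. In dimension $n\geq3$, for a network of finite length and a fixed destination, all shortest paths begin with a straight off-network segment, except for an $\Ha^3$-null set of starting points. This set can have Hausdorff dimension three. We also characterize the maintenance costs under which every optimal flux from an absolutely continuous source to a different sink has a nonzero absolutely continuous part.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

The urban planning model of Brancolini and Buttazzo \cite{BB}, treated at length in \cite{BPSS}, asks for a street network that is cheap to maintain and allows cheap commuting. For each candidate network the commuters solve an optimal transport problem in the \emph{urban metric}, in which motion along streets is discounted. Lohmann, Schmitzer and Wirth \cite{LSW} admitted streets of varying quality and proved that the resulting model is equivalent to branched transport with concave cost. Most of their work goes into the commuters' problem. For any network of finite maintenance cost they construct shortest paths, select them measurably, and rewrite the Wasserstein distance as a minimum cost flow (or Beckmann) problem. Its solution consists of a flux on the network and a flux outside. In \cite{LSW2} they derive the flow formulation by duality, with no length assumption if travel outside the network has finite cost.

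These results leave open what the paths and fluxes look like. Without streets, mass moves along straight rays, and the optimal flux is absolutely continuous as soon as the source is \cite[\S\,4.3]{San}. If the network is closed, shortest paths are still straight in its complement. A set of finite length is very small, so one may hope to add two statements to the results of \cite{LSW}: a typical commuter first walks along a straight line, and an absolutely continuous source produces some absolutely continuous flux. However, admissible networks can be dense. We show that for networks of finite length both statements fail in the plane and hold in every higher dimension, and we find the sharp form of each outcome.

The following heuristic explains the role of the dimension. A street of small length $\ell$ at distance $r$ is worth a lateral detour $w$ if $w^2/r\lesssim\ell$. It thus attracts the commuters in a tube of length $r$ and radius $\sqrt{r\ell}$. In the plane this tube has area $r^{3/2}\ell^{1/2}$, so much is gained by cutting streets into small pieces. Its three-dimensional Hausdorff content is at most of order $r^2\ell$, which is additive in $\ell$. The difficulty in proving bounds is that streets cooperate. One street may serve trips of many different lengths, and each street redirects the traffic that arrives at the others.

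The balance between a small reward and a quadratic detour cost is familiar from directed polymers in heavy-tailed environments \cite{AL,BT}, where the rewards are placed at random. Confluence of shortest paths is well known in random geometry. The closest result concerns Kendall's Poisson road metric \cite{Ken}, for which Blanc, Curien and Kahn \cite{BCK} proved that planar geodesics, apart from their endpoints, stay on the countably many roads. In that model the roads have infinite length in every open set, and there is no off-road travel. In our example the total length is arbitrarily small, and the paths merge although they run mostly outside the network. Finally, our lower bound on the absolutely continuous flux has the rate known from the average distance problem for \emph{connected} networks \cite{MT}. We are not aware of earlier results on the initial shape of shortest paths for non-closed networks of finite length.

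Below we fix the setting and state the results. Section~\ref{sec:plane} treats the plane, Section~\ref{sec:high} proves the bounds in higher dimensions, and Section~\ref{sec:sharp} shows that their exponents are optimal.

\subsection{Urban metric and Beckmann problem}

Let $n\geq2$ and $\Cu=[-1,1]^n$. We always assume that the cost $a$ per distance outside the network is positive and finite, and we normalize it to $a=1$.

\begin{defin}[Street network]\label{def:net}
A \textbf{street network} $(S,b)$ consists of a countably $1$-rectifiable Borel set $S\subset\Cu$ and a lower semi-continuous \textbf{friction coefficient} $b:S\to[0,1]$ with $\Ha^1(\{b\leq\lambda\})<\infty$ for all $\lambda<1$. We extend $b$ by $1$ outside $S$ and set
\[
M_q=\int_S(1-b)^q\dd\Ha^1\qquad\text{for }q\geq1 .
\]
\end{defin}

The condition on the sublevel sets is \cite[Asm.\,1.3.1]{LSW}. A \emph{maintenance cost} is a non-increasing function $c:[0,\infty)\to[0,\infty]$ with $\inf c^{-1}(0)=1$. The condition holds whenever $\int_Sc(b)\dd\Ha^1<\infty$ for such a $c$, and in particular if $M_q<\infty$. Note that $M_q\leq\Ha^1(S)$. In the original urban planning model $b$ is constant and the maintenance cost is proportional to $\Ha^1(S)$.

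\begin{defin}[Urban metric, shortest path]
The \textbf{cost} and the \textbf{gain} of a Lipschitz path $\gamma$ in $\Cu$ are
\[
L(\gamma)=\int b(\gamma)|\dot\gamma|\dd t\qquad\text{and}\qquad G(\gamma)=\len(\gamma)-L(\gamma).
\]
The \textbf{urban metric} $d(x,y)$ is the infimum of $L$ over all such paths from $x$ to $y$. A \textbf{shortest path} is an injective minimizer, parameterized by arc length.
\end{defin}

The function $d$ is a pseudometric with $d(x,y)\leq|x-y|$. Any two distinct points are joined by a shortest path \cite[Lem.\,2.2.1, Prop.\,2.2.2]{LSW}. For probability measures $\mu_+,\mu_-$ on $\Cu$, the Wasserstein-$1$-distance with respect to $d$ satisfies
\begin{equation}\label{eq:beck}
W_d(\mu_+,\mu_-)=\min\left\{\int_\Cu b\dd|\F|\;\middle|\;\dive\F=\mu_+-\mu_-\right\},
\end{equation}
where $\F$ ranges over the $\R^n$-valued Radon measures on $\Cu$ \cite[Thm.\,1.3.2, Cor.\,2.4.5]{LSW}. We call the minimizers \emph{optimal mass fluxes}. A flux is \emph{rectifiable} if it has the form $\theta\Ha^1\mres\Sigma$ with $\Sigma$ countably $1$-rectifiable.

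\subsection{Straight walks and catchment areas}

\begin{defin}[Straight walk]
A \textbf{straight walk} is a segment $[x,y]\subset\Cu$ with $d(x,y)=|x-y|>0$.
\end{defin}

Thus a straight walk is a trip for which the network is of no use. A shortest path $\gamma$ of length at least $r$ begins with a straight walk of length $r$ if and only if $G(\gamma|_{[0,r]})=0$. As usual in optimal transport, we describe the paths of a whole population by a potential.

\begin{defin}[Potential, ray, catchment area]
A \textbf{potential} is a function $u:\Cu\to\R$ with $|u(x)-u(y)|\leq d(x,y)$ for all $x,y$. A Lipschitz path $\gamma$ from $x$ to $y$ is \textbf{descending} if $L(\gamma)=u(x)-u(y)$. A \textbf{ray} of $u$ is an injective descending path of positive length, parameterized by arc length. The \textbf{catchment area} at scale $r>0$ is
\[
E_r(u)=\{\gamma(0)\,|\,\gamma\text{ is a ray of }u,\ \len(\gamma)\geq6r,\ G(\gamma|_{[0,r]})>0\}.
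\]
The \textbf{exceptional set} $X(u)$ consists of the starting points of those rays that do not begin with a straight walk.
\end{defin}

Every ray is a shortest path. For $u=d(\cdot,y)$, every shortest path to $y$ is a ray. The set $E_r(u)$ contains the homes of all commuters on long trips who use a street within the first $r$ units of their way. If $S$ is closed, then $X(u)\subset S$.

\subsection{Summary of results}

We prove
\begin{itemize}
\item an exact criterion for the savings that a planar network of finite length can guarantee, and the existence of a short planar network whose optimal fluxes are all rectifiable (Theorems~\ref{thm:dini} and~\ref{thm:confl}),
\item a bound on catchment areas, which gives the maximal dimension of exceptional sets (Theorems~\ref{thm:catch} and~\ref{thm:dim}), and
\item a lower bound on the absolutely continuous part of optimal fluxes, together with the exact range of maintenance costs for which that part cannot vanish (Theorems~\ref{thm:ac} and~\ref{thm:cost}).
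\end{itemize}

\begin{thm}[Achievable savings in the plane]\label{thm:dini}
Let $n=2$ and let $g:(0,1]\to(0,\infty)$ be non-decreasing. If
\begin{equation}\label{eq:dini}
\int_0^1\sqrt{\frac{g(r)}{r^3}}\,\frac{\mathrm{d}r}{r}<\infty,
\end{equation}
then for all $\bar b\in[0,1)$ and $\varepsilon>0$ there are $r_0\in(0,1]$ and a street network with $b\equiv\bar b$ on $S$ and $\Ha^1(S)<\varepsilon$ such that
\begin{equation}\label{eq:save}
d(x,y)\leq|x-y|-g(|x-y|)\qquad\text{for all }x,y\in\Cu\text{ with }0<|x-y|\leq r_0 .
\end{equation}
If \eqref{eq:dini} fails, then no street network with $M_1<\infty$ satisfies \eqref{eq:save} for any $r_0>0$.
\end{thm}

For instance, a network of finite length can save $r^3|\log r|^{-p}$ on every trip of small length $r$ if and only if $p>2$. By the triangle inequality, a network with \eqref{eq:save} has no straight walks at all. A random choice of the friction coefficient then makes the shortest paths merge.

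\begin{thm}[Confluence in the plane]\label{thm:confl}
Let $n=2$, $0<b_-<b_+<1$ and $\varepsilon>0$. There are a street network with $\Ha^1(S)<\varepsilon$ and $b_-\leq b\leq b_+$ on $S$, and a countably $1$-rectifiable Borel set $\Sigma\subset\Cu$, such that
\begin{enumerate}
\item $d(x,y)<|x-y|$ for all distinct $x,y\in\Cu$,
\item every shortest path lies in $\Sigma$, except possibly for its endpoints,
\item for all probability measures $\mu_+,\mu_-$ on $\Cu$, every optimal mass flux has the form $\theta\Ha^1\mres\Sigma$.
\end{enumerate}
\end{thm}

So the linear problem \eqref{eq:beck} has only one-dimensional solutions, even for smooth data, although $d$ differs from the Euclidean metric by less than $\varepsilon$. The next theorem shows that nothing of the kind happens for $n\geq3$. It uses the Hausdorff content $\Ha^s_\infty$.

\begin{thm}[Size of catchment areas]\label{thm:catch}
Let $q\geq1$. For every street network with $M_q<\infty$, every potential $u$ and every $r>0$ we have
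\[
\Ha^{2q+1}_\infty(E_r(u))\leq Cr^{2q}M_q
\]
with $C=C(n,q)$. Moreover, $\Ha^{2q+1}(X(u))=0$. In particular, $\Ha^3(X(u))=0$ for every network of finite length.
\end{thm}

For $n\geq3$ and $q=(n-1)/2$ this bounds the volume of $E_r(u)$ by $Cr^{n-1}\Ha^1(S)$. Up to a constant, no arrangement of streets attracts more than the volume of a cylinder of radius $r$ around one straight street of the same total length. The dimension $2q+1$ is attained.

\begin{thm}[Exceptional sets of maximal dimension]\label{thm:dim}
Let $q\geq1$ with $2q+1\leq n$, and let $\varepsilon>0$. There are a street network with $M_q<\varepsilon$ and a compact set $X\subset\Cu\setminus\{0\}$ of Hausdorff dimension $2q+1$ such that no shortest path from a point of $X$ to $0$ begins with a straight walk. For $q=1$ one can take $b\equiv\frac12$ on $S$ and $\Ha^1(S)<\varepsilon$.
\end{thm}

We return to the Beckmann problem. Let $\F^{\mathrm{ac}}$ denote the part of $\F$ that is absolutely continuous with respect to the Lebesgue measure $\Le^n$.

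\begin{thm}[Lower bound on the absolutely continuous flux]\label{thm:ac}
Let $n\geq3$ and consider a street network with $M=M_{(n-1)/2}<\infty$. Let $\F$ be an optimal mass flux between probability measures $\mu_+\ll\Le^n$ and $\mu_-\neq\mu_+$. Then $\F^{\mathrm{ac}}\neq0$. If moreover $\mu_+\leq\Lambda\Le^n$ and $\dist(\supp\mu_+,\supp\mu_-)\geq\Delta>0$, then
\[
|\F^{\mathrm{ac}}|(\Cu)\geq\frac1{C(n)}\min\left\{\Delta,(\Lambda M)^{-1/(n-1)}\right\}.
\]
\end{thm}

\begin{thm}[Maintenance costs that enforce absolutely continuous flux]\label{thm:cost}
Let $n\geq2$ and let $c$ be a maintenance cost that is finite at some point of $[0,1)$. The following are equivalent.
\begin{enumerate}
\item For every street network with $\int_Sc(b)\dd\Ha^1<\infty$ and all probability measures $\mu_+\ll\Le^n$ and $\mu_-\neq\mu_+$, every optimal mass flux satisfies $\F^{\mathrm{ac}}\neq0$.
\item We have $n\geq3$ and $\liminf_{\beta\searrow0}c(1-\beta)\beta^{-(n-1)/2}>0$.
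\end{enumerate}
If the second statement fails, there are networks of arbitrarily small maintenance cost for which every probability measure $\mu_+$ admits a rectifiable optimal mass flux to $\mu_-=\delta_0$.
\end{thm}

Like the Beckmann formula \eqref{eq:beck} itself, all these results concern arbitrary admissible networks. We do not claim that the networks we construct minimize an urban planning cost.

\subsection{General notation and definitions}

\begin{itemize}
\item $B_r(x)$ is the open Euclidean ball and $\overline B_r(x)$ its closure. The letter $e$ always denotes a unit vector, and $[x,y]$ is a closed segment.
\item $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$ and $q$.
\item A path and its image are denoted by the same letter. For injective $\gamma$ the area formula gives $\int f(\gamma)|\dot\gamma|\dd t=\int_\gamma f\dd\Ha^1$. We write $\F_\gamma$ for $\Ha^1\mres\gamma$ multiplied by the unit tangent, so that $\dive\F_\gamma=\delta_x-\delta_y$ if $\gamma$ leads from $x$ to $y$.
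\item Potentials are $1$-Lipschitz in the Euclidean metric and non-increasing along descending paths. Subpaths and concatenations of descending paths are descending.
\item $\Ha^s_\infty(A)$ is the infimum of $\sum_i\diam(A_i)^s$ over all countable covers $(A_i)$ of $A$. It has the same null sets as $\Ha^s$.
\item \emph{Frostman's lemma} \cite[Thm.\,8.8]{Mat} provides for every Borel set $F\subset\R^n$ a Radon measure $\nu$ with $\nu(\overline B_t(x))\leq t^s$ for all $x,t$ and $\Ha^s_\infty(F)\leq C\nu(F)$.
\item The \emph{energy criterion} \cite[Ch.\,8]{Mat} states that a compact set has Hausdorff dimension at least $s$ if it carries a probability measure $\nu$ with $\iint|x-y|^{-s}\dd\nu\dd\nu<\infty$.
\item We estimate detours with the inequality
\begin{equation}\label{eq:detour}
|te+v|\leq t+e\cdot v+\frac{|v|^2}{2t}\qquad\text{for }t>0,\ v\in\R^n,
\end{equation}
which follows from $2t|te+v|\leq t^2+|te+v|^2$.
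\end{itemize}

\section{Planar networks that shorten every trip}\label{sec:plane}

This section contains the proofs of Theorems~\ref{thm:dini} and~\ref{thm:confl}. We build the network in Section~\ref{sub:constr}, prove the matching lower bound in Section~\ref{sub:lower}, and turn to confluence in Section~\ref{sub:confl}. We begin with two lemmas that hold in every dimension. The first is a standard use of Smirnov's decomposition, as in the proof of \cite[Thm.\,1.3.2]{LSW}.

\begin{lem}[Decomposition into rays]\label{lem:decomp}
Let $\F$ be an optimal mass flux between $\mu_+$ and $\mu_-$. There are a potential $u$ and a finite measure $\eta$ on the rays of $u$, under which the starting points and endpoints have the distributions $(\mu_+-\mu_-)^+$ and $(\mu_+-\mu_-)^-$, such that
\[
\int\Ha^1\mres\gamma\dd\eta(\gamma)\leq|\F| .
\]
If $b>0$ everywhere, equality holds.
\end{lem}

\begin{proof}
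By \cite[Thm.\,C]{Smi} we can write $\F=\F_0+\int\F_\gamma\dd\eta$ with $\dive\F_0=0$ and $|\F|=|\F_0|+\int\Ha^1\mres\gamma\dd\eta$. Here $\eta$ is a measure on injective Lipschitz paths whose starting points $x_\gamma$ and endpoints $y_\gamma$ have the stated distributions. Since $d$ is a continuous pseudometric on a compact space, Kantorovich--Rubinstein duality \cite[Ch.\,5]{Vil} yields a potential $u$ with $\int u\dd(\mu_+-\mu_-)=W_d(\mu_+,\mu_-)$. By \eqref{eq:beck},
\[
W_d(\mu_+,\mu_-)=\int u(x_\gamma)-u(y_\gamma)\dd\eta\leq\int L(\gamma)\dd\eta=W_d(\mu_+,\mu_-)-\int b\dd|\F_0| .
\]
Hence $\eta$-almost every path is descending, and $\int b\dd|\F_0|=0$.
\end{proof}

All our examples are built from segments.

\begin{defin}[Segment network, stations]
Let $R_1,R_2,\ldots\subset\Cu$ be finitely or countably many non-degenerate closed segments, called \textbf{streets}, and let $0<b_1\leq b_2\leq\ldots<1$. Put $S=\bigcup_iR_i$ and $b(z)=\min\{b_i\,|\,z\in R_i\}$. If $(S,b)$ is a street network, we call it a \textbf{segment network}. A \textbf{set of stations} is a countable set $D\subset\Cu$ such that $D\cap R_i$ is dense in $R_i$ for every $i$.
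\end{defin}

Lower semi-continuity of $b$ on $S$ is automatic here, since each sublevel set is a finite union of streets or all of $S$.

\begin{lem}[Shortest paths pass through stations]\label{lem:station}
In a segment network with set of stations $D$, every shortest path $\gamma$ with $G(\gamma)>0$ meets $D$.
\end{lem}

\begin{proof}
Let $i$ be the least index with $\Ha^1(\gamma\cap R_i)>0$. Then $\gamma\cap R_i$ has an accumulation point $z$ outside $R_1\cup\ldots\cup R_{i-1}$. In a small ball around $z$ we have $b\geq b_i>0$, with equality on $R_i$. If $z'\in\gamma\cap R_i\setminus\{z\}$ is close enough to $z$, the arc of $\gamma$ between the two points stays in this ball. Its cost is at most $b_i|z-z'|$, so the arc equals $[z,z']\subset R_i$. This segment contains a station.
\end{proof}

\subsection{Construction of the network}\label{sub:constr}

For each dyadic scale we place very short streets along the lines of a grid.

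\begin{prop}[Short networks with prescribed savings]\label{prop:constr}
Let $n=2$, let $g:(0,1]\to(0,\infty)$ be non-decreasing with \eqref{eq:dini}, and let $\bar b\in[0,1)$, $\varepsilon>0$. There are $r_0>0$ and segments $R_1,R_2,\ldots\subset\Cu$ with $\sum_i\Ha^1(R_i)<\varepsilon$ such that \eqref{eq:save} holds for $S=\bigcup_iR_i$ and every friction coefficient with $b\leq\bar b$ on $S$.
\end{prop}

\begin{proof}
In this proof constants may depend on $\bar b$. Let $\kappa=(1-\bar b)/2$. For $r=2^{-k}$ with $k\geq4$ put
\[
w=\sqrt{r\,g(8r)}\qquad\text{and}\qquad\ell=\frac{4w^2}{\kappa r}.
\]
By monotonicity, $w/r^2\leq C\int_{8r}^{16r}\sqrt{g(t)}\,t^{-5/2}\dd t$, so the numbers $w/r^2$ are summable over $k$. In particular $\ell\leq w\leq r$ for all $k\geq k_0$ if $k_0$ is large.

Fix such a $k$. Consider all pairs $(z,e)$ such that one coordinate of $z$ lies in $r\mathbb Z$ and $[z-re,z+re]\subset\Cu$. The grid lines have total length at most $C/r$ in $\Cu$. We can therefore divide the pairs into at most $C/(rw)$ nonempty classes such that any two pairs $(z,e)$, $(z',e')$ in the same class satisfy
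\[
|z-z'|\leq w\qquad\text{and}\qquad e\cdot e'\geq\bar b+\kappa .
\]
From each class we pick one pair $(z',e')$ and build the street $[z',z'+\ell e']\subset\Cu$. These streets have total length at most $C\ell/(rw)\leq Cw/r^2$. The sum over $k\geq k_0$ is less than $\varepsilon$ after increasing $k_0$.

Let $(z,e)$ be any pair and $(z',e')$ the representative of its class. With $v=z'-z$ and $v'=v+\ell e'$ we have $|v|\leq w$ and $|v'|\leq2w$. Travelling via the street and using \eqref{eq:detour}, we obtain
\[
d(z-re,z+re)\leq|re+v|+\bar b\ell+|re-v'|\leq2r-(e\cdot e'-\bar b)\ell+\frac{5w^2}{2r}\leq2r-\frac{w^2}r=2r-g(8r).
\]
Finally let $0<|x-y|\leq r_0=8\cdot2^{-k_0}$, and choose $k\geq k_0$ with $4r\leq|x-y|\leq8r$. After removing a piece of length $r$ from both ends of $[x,y]$, the remaining segment still meets a grid line. So $[x,y]$ contains one of the segments $[z-re,z+re]$, and $d(x,y)\leq|x-y|-g(8r)\leq|x-y|-g(|x-y|)$.
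\end{proof}

\subsection{Lower bound on the network length}\label{sub:lower}

The construction pays for each scale separately. We now show that using the same streets on several scales saves at most a constant factor. It suffices to look at vertical trips.

\begin{prop}[Integral bound on savings]\label{prop:lower}
Let $n=2$, $Q_0=[-\frac12,\frac12]^2$ and $e=(0,1)$. For a street network and $0<r\leq\frac12$ set $g_S(r)=\min_{x\in Q_0}\big(r-d(x,x+re)\big)$. Then
\[
\int_0^{1/2}\sqrt{\frac{g_S(r)}{r^3}}\,\frac{\mathrm{d}r}r\leq CM_1 .
\]
\end{prop}

\begin{proof}
Abbreviate $\phi(r)=\sqrt{g_S(r)/r^3}$, which is continuous.

\underline{One scale:} Fix $r$ with $g_S(r)>0$. For $x\in Q_0$ take a shortest path from $x$ to $x+re$, and truncate it at length $2r$ if it is longer. Call the result $\gamma=(\gamma_1,\gamma_2)$, and put $G=G(\gamma)$ and $w=2\sqrt{rG}$. We claim that
\begin{equation}\label{eq:horiz}
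G\geq g_S(r)\qquad\text{and}\qquad\int|\dot\gamma_1|\dd t\leq w .
\end{equation}
If the path was truncated, then $L(\gamma)\leq r$ gives $G\geq r$, and both claims follow. Otherwise $G\geq r-d(x,x+re)$, and $\dot\gamma_1^2\leq2(1-\dot\gamma_2)$ gives $\int\dot\gamma_1^2\dd t\leq2(\len(\gamma)-r)\leq2G$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:horiz}.

Thus $\gamma$ lies in the rectangle $Q(\gamma)=x+[-w,w]\times[-2r,2r]\subset[-2,2]^2$. Its area is $8wr=16\sqrt{Gr^3}$, so that
\begin{equation}\label{eq:area}
G(\gamma)\geq\tfrac1{16}\phi(r)\Le^2(Q(\gamma)).
\end{equation}
Select pairwise disjoint rectangles one by one, each at least half as wide as any rectangle still available. This process stops, since the areas are bounded from below. The threefold dilations of the selected rectangles about their centres cover $Q_0$. We obtain a finite family $\mathcal A_r$ of paths with pairwise disjoint rectangles and
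\begin{equation}\label{eq:total}
\tfrac19\leq\sum_{\gamma\in\mathcal A_r}\Le^2(Q(\gamma))\leq16 .
\end{equation}

\underline{Selection across scales:} Let $K$ be a large absolute constant and $\rho\in(\frac1{2K},\frac12]$. Consider finitely many of the scales $r=\rho K^{-k}$, $k\geq0$, all with $g_S(r)>0$. Go through all paths of the corresponding families $\mathcal A_r$ in order of decreasing $G(\gamma)\sqrt r$. Keep a path if it is disjoint from all paths kept so far. Otherwise assign it to one previously kept path that it meets, which necessarily belongs to a different scale.

Let $\gamma$ be a kept path with parameters $r,G,w$. Any path $\gamma'$ assigned to it, with parameters $r',G',w'$, satisfies
\begin{equation}\label{eq:prio}
G'\leq G\sqrt{r/r'} .
\end{equation}

\underline{Assigned paths of a scale $r'<r$:} By \eqref{eq:prio} we have $w'\leq W:=w(r'/r)^{1/4}$. By \eqref{eq:horiz} we can cut $\gamma$ into at most $2r/r'+w/W+1\leq4r/r'$ pieces of length at most $r'$ and horizontal variation at most $W$. All rectangles $Q(\gamma')$ that meet a given piece lie in one rectangle of size $6W\times10r'$. Since they are disjoint, the paths of scale $r'$ assigned to $\gamma$ satisfy
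\[
\sum_{\gamma'}\Le^2(Q(\gamma'))\leq240\,Wr=30\,(r'/r)^{1/4}\Le^2(Q(\gamma)).
\]
Sum this over all kept paths of all scales $r>r'$. By \eqref{eq:total} the result is at most $480\sum_{j\geq1}K^{-j/4}$, which is at most $\frac1{18}$ for large $K$. Let $\mathcal A_{r'}^*$ consist of the paths in $\mathcal A_{r'}$ that are kept or assigned to a path of a smaller scale. Their rectangles have total area at least $\frac1{18}$, and \eqref{eq:area} gives
\begin{equation}\label{eq:demand}
\sum_{\gamma'\in\mathcal A^*_{r'}}G(\gamma')\geq\tfrac1{288}\phi(r').
\end{equation}

\underline{Assigned paths of a scale $r'>r$:} Each $Q(\gamma')$ meets $Q(\gamma)$ and is taller, so it meets the top or the bottom side of $Q(\gamma)$. Consider the rectangles that meet one given side. Their horizontal projections are disjoint, and all but at most two of them lie within the projection of that side. For these we have $\sum w'\leq w$ and hence
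\[
\sum G'=\sum\frac{w'^2}{4r'}\leq\frac{w^2}{4r'}=G\frac r{r'} .
\]
To the other two we apply \eqref{eq:prio}. The paths of scale $r'$ assigned to $\gamma$ thus have total gain at most $6G\sqrt{r/r'}$. For large $K$, the sum over all $r'>r$ is at most $G$.

\underline{Conclusion:} The kept paths are injective and pairwise disjoint, so their gains add up to at most $M_1$. By the previous step, the paths in all the families $\mathcal A^*_{r'}$ together have gain at most $2M_1$. Since the finite set of scales was arbitrary, \eqref{eq:demand} yields $\sum_{k\geq0}\phi(\rho K^{-k})\leq576M_1$. Integrating over $\rho\in(\frac1{2K},\frac12]$ with respect to $\mathrm d\rho/\rho$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dini}]
The first statement follows from Proposition~\ref{prop:constr}. If a network with $M_1<\infty$ satisfies \eqref{eq:save}, then $g\leq g_S$ near $0$, and Proposition~\ref{prop:lower} implies \eqref{eq:dini}.
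\end{proof}

\subsection{Confluence of shortest paths}\label{sub:confl}

In a segment network without straight walks, stations are dense on every shortest path. Two stations might still be joined by uncountably many shortest paths. We remove such ties by a random perturbation, in the spirit of the isolation lemma of \cite{MVV}.

\begin{proof}[Proof of Theorem~\ref{thm:confl}]
Take the segments $R_i$ from Proposition~\ref{prop:constr} for $g(r)=r^4$ and $\bar b=b_+$, and fix a set of stations $D$. Choose non-degenerate compact intervals $J_1,J_2,\ldots\subset[b_-,b_+]$ with $\max J_i\leq\min J_{i+1}$. Every choice of $b_i\in J_i$ defines a segment network that satisfies the first statement. Consequently, every non-degenerate arc of a shortest path has positive gain, and by Lemma~\ref{lem:station} it meets $D$. Each point of a shortest path other than its endpoints therefore lies on a shortest path between two stations.

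Let the $b_i$ be independent and uniformly distributed in $J_i$. With $R_i'=R_i\setminus\bigcup_{j<i}R_j$ we have, for distinct $p,p'\in D$,
\[
d(p,p')=\inf_\gamma\Big(\len(\gamma)-\sum_i(1-b_i)\Ha^1(\gamma\cap R_i')\Big),
\]
where $\gamma$ ranges over the injective Lipschitz paths from $p$ to $p'$. This is an infimum of continuous affine functions on $\prod_iJ_i$. Hence it is Borel measurable and concave in each $b_i$. By Fubini's theorem, its partial derivative with respect to $b_i$ exists almost surely. We fix a realization with each $b_i$ in the interior of $J_i$ for which these derivatives exist for all $i,p,p'$. For every shortest path $\gamma$ from $p$ to $p'$, the number $\Ha^1(\gamma\cap R_i')$ is a supergradient with respect to $b_i$. It is thus the same for all shortest paths from $p$ to $p'$.

Choose one shortest path $\gamma_{pp'}$ for each pair of distinct stations, and put $\Sigma=S\cup\bigcup_{p,p'}\gamma_{pp'}$. Let $\gamma$ be any shortest path from $p$ to $p'$ and let $z\in\gamma\setminus S$. For each $k$ there is a non-degenerate arc of $\gamma$ that contains $z$, has length at most $1/k$ and avoids $R_1,\ldots,R_k$. It has positive gain, so it meets some $R_i'$ with $i>k$ in positive length. Then $\gamma_{pp'}$ meets $R_i$ too, and
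\[
\dist(z,\gamma_{pp'})\leq\frac1k+\sup_{i>k}\Ha^1(R_i)\to0\qquad\text{as }k\to\infty .
\]
Hence $z\in\gamma_{pp'}$ and $\gamma\subset\Sigma$, which proves the second statement.

By Lemma~\ref{lem:decomp}, the total variation of an optimal mass flux is a superposition of measures $\Ha^1\mres\gamma$ over shortest paths $\gamma$. It is therefore absolutely continuous with respect to the $\sigma$-finite measure $\Ha^1\mres\Sigma$. The Radon--Nikodym theorem gives the third statement.
\end{proof}

\section{Straight walks in higher dimensions}\label{sec:high}

Here we prove Theorems~\ref{thm:catch} and~\ref{thm:ac}. We fix $q\geq1$, a street network with $M_q<\infty$ and a potential $u$, and we set
\[
\sigma=(1-b)^q\Ha^1\mres S,\qquad H(\gamma)=\int(1-b(\gamma))^q|\dot\gamma|\dd t .
\]
The measure $\sigma$ has total mass $M_q$ and no atoms, and $H(\gamma)=\sigma(\gamma)$ for injective $\gamma$. By H\"older's inequality,
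\begin{equation}\label{eq:holder}
\frac{G(\gamma)}{\len(\gamma)}\leq\left(\frac{H(\gamma)}{\len(\gamma)}\right)^{1/q}.
\end{equation}
In Section~\ref{sub:desc} we show that commuters who share a stretch of their way start in a thin tube. In Section~\ref{sub:catch} we add up these tubes, and in Section~\ref{sub:ac} we pass to mass fluxes.

\subsection{Properties of descending paths}\label{sub:desc}

The first lemma is proved by a Campanato-type iteration.

\begin{lem}[Tube estimate]\label{lem:tube}
Let $r,s,h>0$ and $p,p'\in\Cu$ with $u(p)-u(p')\geq s$. Let $T$ be the closure of the set of starting points of all descending paths $\gamma$ that pass through $p$, end in $p'$, and satisfy $\len(\gamma)\leq12r$ and $H(\gamma)\leq h$. If $\nu$ is a Radon measure with
\begin{equation}\label{eq:frost}
\nu(\overline B_t(x))\leq t^{2q+1}\qquad\text{for all }x\in\R^n,\ t>0,
\end{equation}
then $s\,\nu(T)\leq Cr^{2q+1}h$.
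\end{lem}

\begin{proof}
Let $\gamma:[0,l]\to\Cu$ be such a path, parameterized by arc length. For an interval $J\subset[0,l]$ of length $|J|>0$ let $v_J$ be the mean of $\dot\gamma$ over $J$. The cost of a descending path is at most the Euclidean distance of its endpoints, so $|J|\,|v_J|\geq|J|-G(\gamma|_J)$. With \eqref{eq:holder} we get
\[
\frac1{|J|}\int_J|\dot\gamma-v_J|^2\dd t=1-|v_J|^2\leq2\left(\frac h{|J|}\right)^{1/q}.
\]
If $J\subset J'$ and $|J'|\leq2|J|$, then Jensen's inequality and this estimate for $J'$ give $|v_J-v_{J'}|\leq2(h/|J|)^{1/(2q)}$.

Let $J=[t,l]$ with $\gamma(t)=p$, so that $|J|\geq s$. We double this interval repeatedly, with a possibly smaller last step, until it becomes $[0,l]$. Summing a geometric series yields $|v_J-v_{[0,l]}|\leq C(h/s)^{1/(2q)}$. Now $\gamma(0)=p'-lv_{[0,l]}$, while $p'-lv_J$ lies on the line through $p$ and $p'$. Thus $T$ lies in $\overline B_{12r}(p')$ and within distance $Cw$ of this line, where $w=r(h/s)^{1/(2q)}$.

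If $h\leq s$, then $T$ is covered by $Cr/w$ balls of radius $Cw$, and $\nu(T)\leq Crw^{2q}=Cr^{2q+1}h/s$. If $h>s$, the bound $\nu(T)\leq(12r)^{2q+1}$ suffices.
\end{proof}

The second lemma is the classical fact that Euclidean transport rays do not cross, cf.\ \cite{CFM}.

\begin{lem}[Separation of straight walks]\label{lem:cross}
Let $t>0$ and $u(x)-u(x+2te)=u(x')-u(x'+2te')=2t$, where all four points lie in $\Cu$. Then the midpoints $z=x+te$ and $z'=x'+te'$ satisfy
\[
t|e-e'|\leq|z-z'|\qquad\text{and}\qquad|x-x'|\leq2|z-z'| .
\]
\end{lem}

\begin{proof}
Exchanging the two endpoints and using that $u$ is $1$-Lipschitz, we find
\[
4t\leq|z-z'-t(e+e')|+|z'-z-t(e+e')| .
\]
By the parallelogram identity, $4t^2\leq|z-z'|^2+t^2|e+e'|^2=|z-z'|^2+4t^2-t^2|e-e'|^2$. This is the first inequality, and the second follows from it.
\end{proof}

\subsection{Size of catchment areas}\label{sub:catch}

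A single covering by tubes is not enough to prove Theorem~\ref{thm:catch}. Lemma~\ref{lem:tube} involves the streets used \emph{after} two paths have met, and these may be much longer than all streets used before. We therefore arrange the paths in a forest and average the tube estimate over the levels of $u$. To charge each street only a bounded number of times, we use the long path decomposition known from algorithms on trees.

\begin{proof}[Proof of Theorem~\ref{thm:catch}]
\underline{Removing points with many streets nearby:} Let
\[
Z=\{x\in\Cu\,|\,\sigma(\overline B_{6r}(x))\geq2^{-q}\,6r\}.
\]
A maximal disjoint family of balls $\overline B_{6r}(x)$ with $x\in Z$ has at most $CM_q/r$ members, and the doubled balls cover $Z$. Hence $\Ha^{2q+1}_\infty(Z)\leq Cr^{2q}M_q$. By \eqref{eq:holder}, a ray of length $6r$ that starts outside $Z$ has gain less than $3r$. So
\begin{equation}\label{eq:drop}
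u\text{ drops by more than }3r\text{ along every ray of length at least }6r\text{ that starts outside }Z .
\end{equation}
We will prove that $E=(E_r(u)\setminus Z)\cap\{2r\leq u<3r\}$ satisfies
\begin{equation}\label{eq:slab}
\Ha^{2q+1}_\infty(E)\leq Cr^{2q}\sigma(\{0\leq u<3r\}).
\end{equation}
Applying this to the potentials $u+kr$, $k\in\mathbb Z$, and summing over $k$ gives the bound on $E_r(u)$.

\underline{Choice of representatives:} For each $x\in E$ fix a ray as in the definition of $E_r(u)$. By \eqref{eq:drop} it reaches the level $\{u=0\}$. Let $\gamma_x$ be its part up to the first point on level $0$, and let $A_x$ be its closed part up to the first point on level $r$. The arc $A_x$ has length at least $u(x)-r\geq r$, so $\sigma(A_x)>0$.

We select pairwise disjoint arcs as in the proof of Vitali's covering lemma. For $j=0,1,\ldots$ we add a maximal family of arcs with $2^{-j-1}M_q<\sigma(A_x)\leq2^{-j}M_q$ that are disjoint from each other and from those selected earlier. Each of these families is finite. We obtain at most countably many points $x_i\in E$ with pairwise disjoint arcs $A_i=A_{x_i}$, such that $E$ is the union of the sets
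\[
F_i=\{x\in E\,|\,A_x\cap A_i\neq\emptyset,\ \sigma(A_x)\leq2\sigma(A_i)\}.
\]
Let $\nu$ satisfy \eqref{eq:frost}, and put $m_i=\nu(\overline{F_i}\setminus\bigcup_{j<i}\overline{F_j})$. By Frostman's lemma for the Borel set $\bigcup_i\overline{F_i}$, estimate \eqref{eq:slab} follows once we show
\begin{equation}\label{eq:goal}
\sum_{i=1}^Nm_i\leq Cr^{2q}\sigma(\{0\leq u<3r\})
\end{equation}
for every finite number $N$ of representatives.

\underline{Construction of a forest:} We define routes $\psi_1,\ldots,\psi_N$ one after the other. The route $\psi_i$ follows $\gamma_{x_i}$ until it first hits an earlier route, and follows that route from then on. If it hits none, then $\psi_i=\gamma_{x_i}$. By induction,
\begin{itemize}
\item $\psi_i$ is a ray from $x_i$ that ends at its first point on level $0$,
\item two routes coincide from any common point onwards,
\item $\psi_i$ begins with $A_i$, because the earlier routes meet $\{u>r\}$ only within their own arcs $A_j$.
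\end{itemize}
By \eqref{eq:drop}, all routes and all arcs $A_x$ have length less than $6r$.

\underline{Decomposition of the forest:} We renumber the routes, together with their $A_i$, $F_i$ and $m_i$. Once $\psi_1,\ldots,\psi_{i-1}$ have been chosen, we let $\psi_i$ be a remaining route that maximizes
\[
\omega_i=\sigma(P_i),\qquad\text{where }P_i=\psi_i\setminus(\psi_1\cup\ldots\cup\psi_{i-1}).
\]
The sets $P_i$ are pairwise disjoint, so
\begin{equation}\label{eq:omega}
\sum_i\omega_i\leq\sigma(\{0\leq u<3r\}).
\end{equation}
Each $P_i$ is an initial arc of $\psi_i$ whose closure contains $A_i$. Let $z_i$ be the last point of this closure and $t_i=u(z_i)\in[0,r]$. If $\psi_i$ meets an earlier route, then $z_i\in P_j$ for exactly one $j<i$, and we call $i$ a \emph{child} of $j$. Otherwise $t_i=0$. Let $\mathcal D_i$ consist of $i$ and all its descendants, and put $\hat m_i=\sum_{k\in\mathcal D_i}m_k$.

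Let $k\in\mathcal D_i$. Then $k\geq i$, and $\psi_k\setminus(\psi_1\cup\ldots\cup\psi_{i-1})$ is the part of $\psi_k$ up to $z_i$. By the choice of $\psi_i$, this part has $\sigma$-measure at most $\omega_i$. In particular $\sigma(A_k)\leq\omega_i$. For $x\in F_k$ consider the path that follows $A_x$ to a point of $A_k$ and then continues along $\psi_k$. We have shown:
\begin{equation}\label{eq:path}
\text{this path is descending, has length at most }12r\text{, and its part up to }z_i\text{ has }H\leq3\omega_i .
\end{equation}

On its way from level $r$ to level $0$, the route $\psi_k$ first runs through $P_k$ and then through final parts of the arcs of its ancestors. Adding up the level differences with weights $m_k$ gives
\begin{equation}\label{eq:tele}
r\sum_{k=1}^Nm_k=\sum_{i=1}^N\Big((r-t_i)m_i+\sum_{j\text{ child of }i}(t_j-t_i)\hat m_j\Big).
\end{equation}

\underline{Estimate along one arc:} Fix $i$. If $t_i<r$, the paths \eqref{eq:path} from $F_i$ pass through the endpoint of $A_i$ and then through $z_i$. Lemma~\ref{lem:tube} therefore gives
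\[
(r-t_i)m_i\leq Cr^{2q+1}\omega_i ,
\]
which trivially holds for $t_i=r$ as well.

For $s\in\{r/2,r/4,\ldots\}$ let $\mathcal J_s$ be the set of children $j$ of $i$ with $s<t_j-t_i\leq2s$. Suppose that $\mathcal J_s\neq\emptyset$, and choose points $p,p'\in P_i$ on the levels $t_i+s$ and $t_i+s/2$. For $j\in\mathcal J_s$ and $k\in\mathcal D_j$, the paths from $F_k$ reach $z_j$ with $H\leq3\omega_j$. They then follow $P_i$ through $p$ to $p'$. Their parts up to $p'$ thus satisfy
\[
H\leq h_s:=3\sum_{j\in\mathcal J_s}\omega_j+\sigma\big(P_i\cap\{s/2\leq u-t_i\leq2s\}\big).
\]
Hence all these sets $\overline{F_k}$ lie in one set $T$ as in Lemma~\ref{lem:tube}. The sets $\mathcal D_j$ of different children are disjoint, and the $m_k$ are measures of disjoint sets. It follows that
\[
\sum_{j\in\mathcal J_s}(t_j-t_i)\hat m_j\leq2s\,\nu(T)\leq Cr^{2q+1}h_s .
\]
A point of $P_i$ is counted in $h_s$ for at most three values of $s$. Summing over $s$, we see that the $i$-th term on the right-hand side of \eqref{eq:tele} is at most
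\[
Cr^{2q+1}\Big(\omega_i+\sum_{j\text{ child of }i}\omega_j\Big).
\]
Every index is a child of at most one other index. So \eqref{eq:tele} and \eqref{eq:omega} imply \eqref{eq:goal}.

\underline{The exceptional set:} A point of $X(u)$ lies in $E_r(u)$ for all small $r$, that is,
\[
X(u)\subset\bigcup_{k\geq1}\bigcap_{r<1/k}E_r(u).
\]
Each intersection has $\Ha^{2q+1}_\infty$-content zero by the bound just proved. Hence $\Ha^{2q+1}(X(u))=0$.
\end{proof}

\subsection{Absolutely continuous part of optimal mass fluxes}\label{sub:ac}

\begin{proof}[Proof of Theorem~\ref{thm:ac}]
Take $u$ and $\eta$ from Lemma~\ref{lem:decomp}. The distribution $(\mu_+-\mu_-)^+$ of the starting points is nonzero and absolutely continuous. Let $\eta_r$ be the restriction of $\eta$ to the rays of length at least $r$ with $u(\gamma(0))-u(\gamma(r))=r$. These are the rays that begin with a straight walk of length $r$.

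Let $0<t\leq r/2$. By Lemma~\ref{lem:cross}, on these rays $\gamma(0)$ is a $2$-Lipschitz function of $\gamma(t)$. Lipschitz maps preserve Lebesgue null sets, so the distribution of $\gamma(t)$ under $\eta_r$ is absolutely continuous. Integrating over $t$ shows that the measure $\int\Ha^1\mres\gamma([0,r/2])\dd\eta_r$ is absolutely continuous. It is dominated by $|\F|$. Writing $\|\eta_r\|$ for the total mass of $\eta_r$, we obtain
\begin{equation}\label{eq:ac}
|\F^{\mathrm{ac}}|(\Cu)\geq\tfrac r2\|\eta_r\| .
\end{equation}
Now apply Theorem~\ref{thm:catch} with $q=(n-1)/2\geq1$. It gives $\Le^n(X(u))=0$, so $\eta_r\neq0$ for small $r$. This proves $\F^{\mathrm{ac}}\neq0$.

Under the additional assumptions, $\eta$ is a probability measure, the starting points have distribution $\mu_+$, and almost every ray has length at least $\Delta$. The outer Lebesgue measure of $E_r(u)$ is at most $Cr^{n-1}M$. Hence $\|\eta_r\|\geq1-C\Lambda Mr^{n-1}$ for $r\leq\Delta/6$. We conclude by inserting $r=\min\{\Delta/6,(2C\Lambda M)^{-1/(n-1)}\}$ into \eqref{eq:ac}.
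\end{proof}

\begin{examp}[The rate $M^{-1/(n-1)}$ is optimal]
Let $S$ consist of the edges of the cubical grid in $\Cu$ with mesh size $h=1/k$, and let $b\equiv0$ on $S$. Then $M\leq Ch^{1-n}$ and $d\leq\sqrt n\,h$. Every optimal mass flux thus satisfies $|\F^{\mathrm{ac}}|(\Cu)\leq W_d(\mu_+,\mu_-)\leq CM^{-1/(n-1)}$.
\end{examp}

\section{Optimality of the exponents}\label{sec:sharp}

It remains to prove Theorems~\ref{thm:dim} and~\ref{thm:cost}. Unlike in the plane, we cannot afford streets for all directions of travel. We therefore add streets in steps, adapting each step to the current shortest paths.

All networks in this section are segment networks with $b\geq\frac12$, and $u=d(\cdot,0)$. When streets are appended to a finite network, $u'$ denotes the new distance to $0$. The \emph{$q$-price} of a street of length $\ell$ and friction coefficient $1-\beta$ is $\beta^q\ell$. Thus $M_q$ is at most the total $q$-price of all streets. For $r>0$ we define the relatively open set
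\[
O_r(u)=\{x\in\Cu\,|\,u(x)-u(y)<r\text{ for all }y\in\Cu\text{ with }|x-y|=r\}.
\]
No ray from a point of $O_r(u)$ begins with a straight walk of length $r$.

\begin{lem}[Effect of additional streets]\label{lem:add}
Consider a finite segment network with $b\geq\frac12$, and let $r>0$, $q\geq1$.
\begin{enumerate}
\item For every compact $K\subset O_r(u)$ there is $\zeta>0$ such that $K\subset O_r(u')$ whenever the added streets, possibly infinitely many, have total $q$-price at most $\zeta$.
\item Suppose that all added streets lie in $B_r(x)$. If $x\in O_r(u)$ or $u'(x)<u(x)$, then $x\in O_r(u')$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $b\geq\frac12$, shortest paths have length at most $4\sqrt n$. H\"older's inequality along a new shortest path gives $0\leq u-u'\leq C\zeta^{1/q}$. The first statement follows because the pairs $(x,y)\in K\times\Cu$ with $|x-y|=r$ form a compact set.

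For the second, suppose that $u'(x)-u'(y)=r=|x-y|$. Then $u'>u'(y)$ on $B_r(x)\cap\Cu$. A new shortest path from $y$ to $0$ therefore avoids the added streets, so $u(y)=u'(y)$. Hence $u(x)\leq u(y)+r=u'(x)\leq u(x)$. This means $u'(x)=u(x)$ and $x\notin O_r(u)$.
\end{proof}

When we say that we \emph{protect} a compact set $K\subset O_r(u)$, we require all later streets together to have $q$-price at most the $\zeta$ of the first statement. At each step only finitely many such requirements are present. They are all met if each step spends at most half of the smallest remaining budget.

\subsection{Exceptional sets of maximal dimension}

Let $3\leq2q+1\leq n$. For measures on $\Cu$ we use the energy
\[
\En(\nu)=\iint\Phi(|x-y|)\dd\nu(x)\dd\nu(y),\qquad\Phi(t)=\frac1{t^{2q+1}\log^2(6\sqrt n/t)},\quad\Phi(0)=\infty .
\]
The kernel $\Phi$ is decreasing on $[0,2\sqrt n]$, and $\Phi(|\cdot|)$ is integrable near $0\in\R^n$. So $\En$ is weakly-$*$ lower semi-continuous on nonnegative measures. It is finite and weakly-$*$ continuous on each set of measures with uniformly bounded densities. The following lemma moves a small piece of a measure into $O_r$ at almost no cost in price or energy.

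\begin{lem}[Concentration on thin tubes]\label{lem:step}
Consider a finite segment network with $b\geq\frac12$, and with $b\equiv\frac12$ on $S$ if $q=1$. Let $r,\varepsilon>0$ and let $U\subset(-1,1)^n$ be open. Let $\nu_0,\nu_1$ be nonnegative measures with bounded densities and compact supports in $U$, such that $\nu_0+\nu_1$ is a probability measure and $\diam\supp\nu_1\leq r/2$. Then one can add finitely many streets of total $q$-price less than $\varepsilon$, obtaining a network of the same kind, and find a measure $\nu_1'$ with bounded density and the same mass as $\nu_1$ such that
\[
\supp\nu_1'\subset U\cap O_r(u')\qquad\text{and}\qquad\En(\nu_0+\nu_1')<\En(\nu_0+\nu_1)+\varepsilon .
\]
\end{lem}

\begin{proof}
We may assume that $m=\nu_1(\Cu)$ is positive. We may also assume that $K=\supp\nu_1$ avoids $S\cup\{0\}$ and that $u$ is differentiable at every point of $K$. Indeed, this can be achieved by restricting $\nu_1$ to a compact set of almost full measure and rescaling it to mass $m$, which changes the energy arbitrarily little.

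Let $0<\lambda<r/16$ be so small that the closed $4\lambda$-neighbourhood of $K$ lies in $U\setminus(S\cup\{0\})$. A shortest path from $x\in K$ to $0$ then begins with a straight walk of length $4\lambda$. Its direction must be $e(x)=-\nabla u(x)$, and
\[
u(x+te(x))=u(x)-t\qquad\text{for }0\leq t\leq4\lambda .
\]

\underline{Choice of the measure:} For $0<w\leq\lambda$ let $\kappa_x$ be the distribution of $x+te(x)+v$, where $t$ and $v$ are independent and uniformly distributed in $[\lambda,2\lambda]$ and $B_w(0)$. Put $\bar\nu=\int\kappa_x\dd\nu_1(x)$. By Lemma~\ref{lem:cross}, each map $x\mapsto x+te(x)$ has a $2$-Lipschitz inverse. The density of $\bar\nu$ is therefore at most $2^n$ times the supremum of the density of $\nu_1$. Moreover, $\bar\nu$ arises from $\nu_1$ by moving mass over distances at most $3\lambda$. We can thus fix $\lambda$ so small that
\[
\En(\nu_0+\bar\nu)<\En(\nu_0+\nu_1)+\varepsilon/2\qquad\text{for all }w\leq\lambda .
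\]

The energy $\En_w=\En(\kappa_x)$ does not depend on $x$. Every ball of radius $t$ has $\kappa_x$-measure at most $C\lambda^{-1}t\min\{1,(t/w)^{n-1}\}$. A decomposition into dyadic annuli and $2q\leq n-1$ yield
\[
w^{2q}\En_w\leq\frac C\lambda\int_0^{2\sqrt n}\frac{\min\{1,(w/t)^{2q}\}}{t\log^2(6\sqrt n/t)}\dd t\to0\qquad\text{as }w\to0,
\]
by dominated convergence. Hence there are integers $N=N(w)\geq1$ with
\begin{equation}\label{eq:N}
Nw^{2q}\to0\qquad\text{and}\qquad\En_w/N\to0\qquad\text{as }w\to0 .
\end{equation}
Draw $x_1,\ldots,x_N\in K$ independently with distribution $\nu_1/m$, and put $\nu_1'=\frac mN\sum_i\kappa_{x_i}$. Separating the diagonal terms, we see that the expectation of $\En(\nu_0+\nu_1')$ is at most $\En(\nu_0+\bar\nu)+\En_w/N$. For small $w$ we can therefore fix points $x_i$ for which the required energy bound holds. The measure $\nu_1'$ has bounded density and support in $U$.

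\underline{Choice of the streets:} With $e_i=e(x_i)$ and $p_i=x_i+3\lambda e_i$ we add the streets $[p_i,p_i+\ell e_i]$ with friction coefficient $1-\beta$, where
\[
(\beta,\ell)=\left(\tfrac12,\tfrac{4w^2}\lambda\right)\text{ if }q=1\qquad\text{and}\qquad(\beta,\ell)=\left(\tfrac{2w^2}{\lambda^2},\lambda\right)\text{ if }q>1 .
\]
For small $w$ we have $\ell\leq\lambda$, the result is a segment network of the required kind, and the total $q$-price is less than $\varepsilon$ by \eqref{eq:N}. In both cases $\beta\ell=2w^2/\lambda$.

Let $y=x_i+te_i+v$ with $t\in[\lambda,2\lambda]$ and $|v|\leq w$ be any point of $\supp\nu_1'$. Then $u(y)\geq u(x_i)-|y-x_i|$. Travelling via the $i$-th new street shows $u'(y)\leq|y-p_i|+u(x_i)-3\lambda-\beta\ell$. With \eqref{eq:detour} we get
\[
u'(y)-u(y)\leq|te_i+v|+|(3\lambda-t)e_i-v|-3\lambda-\beta\ell\leq\frac{w^2}\lambda-\beta\ell<0 .
\]
All points of the new streets have distance at most $r/2+7\lambda<r$ from $y$. So $y\in O_r(u')$ by Lemma~\ref{lem:add}.
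\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Start with the empty network, a closed ball $X_0\subset(-1,1)^n\setminus\{0\}$ and a probability measure $\nu^0$ with bounded density and support in the interior of $X_0$.

Suppose that we have a finite network, a compact set $X_{k-1}\subset X_0$ and a probability measure $\nu^{k-1}$ with bounded density and support in the interior $U$ of $X_{k-1}$. Split $\nu^{k-1}$ into finitely many pieces whose supports have diameter at most $1/(2k)$. Replace these pieces one after the other using Lemma~\ref{lem:step} with $r=1/k$, where $\nu_0$ is the sum of all other current pieces. After each replacement, choose a compact neighbourhood of the support of the new piece within $U\cap O_{1/k}(u')$ and protect it. Let $\nu^k$ be the resulting measure and $X_k\subset X_{k-1}$ the union of these neighbourhoods.

We choose the tolerances so that, over the whole construction, the $q$-prices add up to less than $\varepsilon/2$ and the energy increments to less than $1$. The streets of all steps form a segment network with $M_q<\varepsilon$. For $q=1$ it has $b\equiv\frac12$ on $S$ and $\Ha^1(S)<\varepsilon$. Let $u$ be its distance to $0$. By the protection, $X_k\subset O_{1/k}(u)$ for all $k$. Thus no shortest path from a point of $X=\bigcap_kX_k$ to $0$ begins with a straight walk.

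A weak-$*$ limit point of $(\nu^k)$ is a probability measure on $X$ with finite energy $\En$. For every $s<2q+1$ the kernel $t^{-s}$ is bounded by a multiple of $\Phi$. The energy criterion shows that $X$ has Hausdorff dimension at least $2q+1$. Since $X\subset X(u)$, Theorem~\ref{thm:catch} gives equality.
\end{proof}

\subsection{Maintenance costs that permit rectifiable fluxes}

If streets of low quality are cheap enough, the same scheme removes the straight walks towards $0$ from the entire cube.

\begin{prop}[No straight walks towards the origin]\label{prop:layer}
Let $c$ be a maintenance cost with $\liminf_{\beta\searrow0}c(1-\beta)\beta^{-(n-1)/2}=0$, and let $\varepsilon>0$. There is a segment network with $b\geq\frac12$ and $\int_Sc(b)\dd\Ha^1<\varepsilon$ such that every ray of $u=d(\cdot,0)$ has positive gain.
\end{prop}

\begin{proof}
Consider a finite segment network, a number $r>0$ and a compact set $K\subset\Cu$ with $\diam K\leq r/4$. We claim that $K\subset O_r(u')$ can be achieved by adding finitely many streets whose total maintenance cost and total $n$-price are arbitrarily small.

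Let $\rho=r/(4+2\sqrt n)$. For each $x\in K\setminus O_r(u)$ choose $e$ with $u(x)-u(x+re)=r$. The segment $[x,x+\frac r2e]$ has length $(2+\sqrt n)\rho$. It thus contains a segment $[z-\rho e,z+\rho e]$ such that one coordinate of $z$ lies in $\rho\mathbb Z$. For small $w>0$ we divide the pairs $(z,e)$ obtained in this way into $O(w^{1-n})$ nonempty classes, within each of which the points $z$ differ by at most $w$. Here the implied constant depends on $n$ and $r$. By Lemma~\ref{lem:cross}, the directions within a class differ by at most $w/\rho$. From each class we pick one pair $(z',e')$ and add the street $[z',z'+\frac\rho2e']$ with friction coefficient $1-\beta$, where $\beta=8w^2/\rho^2$.

The added maintenance cost is $O(c(1-\beta)\beta^{-(n-1)/2})$, and the added $n$-price is $O(w^{n+1})$. Both tend to $0$ along a suitable sequence $w\to0$. For small $w$ the result is again a segment network with $b\geq\frac12$.

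Let $x\in K\setminus O_r(u)$ have the pair $(z,e)$ with representative $(z',e')$. Put $v=z'-z$ and $v'=v+\frac\rho2(e'-e)$. Then $|v|\leq w$, $|v'|\leq\frac32w$ and $e\cdot(v-v')=\frac\rho4|e-e'|^2\leq\frac{w^2}{4\rho}$. By \eqref{eq:detour}, the trip from $z-\rho e$ to $z+\rho e$ via the new street costs at most
\[
|\rho e+v|+(1-\beta)\frac\rho2+\left|\frac\rho2e-v'\right|\leq2\rho+\frac{3w^2}\rho-\frac{\beta\rho}2<2\rho .
\]
Hence $u'(x)<r+u(x+re)=u(x)$. All new streets lie in $B_r(x)$ for every $x\in K$, so Lemma~\ref{lem:add} gives $K\subset O_r(u')$. This proves the claim.

Now start with the empty network. For $k=1,2,\ldots$ cover $\Cu$ by finitely many compact subsets of diameter at most $1/(4k)$. Apply the claim with $r=1/k$ to each of them in turn, and protect it afterwards, using $q=n$. Keep the sum of all maintenance costs below $\varepsilon$. The final network satisfies $O_{1/k}(u)=\Cu$ for all $k$, so no ray begins with a straight walk.
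\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Suppose that the second statement holds. Since $c$ is non-increasing and positive on $[0,1)$, there is $c_0>0$ with $c(b)\geq c_0(1-b)^{(n-1)/2}$ on $[0,1]$. The first statement then follows from Theorem~\ref{thm:ac}.

Suppose now that the second statement fails. It suffices to prove the last assertion of the theorem, because a rectifiable flux has $\F^{\mathrm{ac}}=0$. For $n=2$ we apply Theorem~\ref{thm:confl} with $b_-$ so close to $1$ that $c(b_-)<\infty$.

For $n\geq3$ take the network from Proposition~\ref{prop:layer} and a set of stations $D$ containing $0$. By Lemma~\ref{lem:station}, stations are dense on every ray of $u=d(\cdot,0)$. Fix an enumeration of $D$. For $x\in\Cu$ put $p_0(x)=0$, and let $p_k(x)$ be the first $p\in D$ with
\[
|x-p|<1/k\qquad\text{and}\qquad d(x,p)+d(p,p_{k-1}(x))=d(x,p_{k-1}(x)).
\]
Such a station exists. Indeed, by induction $u(x)=d(x,p_{k-1}(x))+u(p_{k-1}(x))$. So either $x=p_{k-1}(x)$ is itself a station, or a shortest path from $x$ to $p_{k-1}(x)$ is a ray. The maps $p_k$ are Borel measurable because $d$ is continuous. Moreover, $p_k(x)\to x$ and $\sum_{k\geq1}d(p_k(x),p_{k-1}(x))=u(x)$.

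Choose a shortest path $\gamma_{pp'}$ from $p$ to $p'$ for all distinct $p,p'\in D$, and define
\[
\F=\sum_{k\geq1}\sum_{p\neq p'}\mu_+\big(\{p_k=p,\ p_{k-1}=p'\}\big)\,\F_{\gamma_{pp'}} .
\]
The costs of the terms add up to $\int u\dd\mu_+=W_d(\mu_+,\delta_0)$. As $b\geq\frac12$, the series converges in total variation. Its divergence is $\lim_k(p_k)_\#\mu_+-\delta_0=\mu_+-\delta_0$. By \eqref{eq:beck}, $\F$ is an optimal mass flux, and it is rectifiable by construction.
\end{proof}

\end{document}
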